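# Trading Perfect Forecasts for Capacity in Convex Storage Networks With Independent Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A storage operator who cannot predict wind power and prices can compensate by installing more capacity. We ask how much more is needed to earn a fraction 1−ε of the savings attainable with perfect forecasts. We consider networks of d storage units with arbitrary convex coupling costs and temporally independent, finite-valued inputs with known distributions. A capacity factor of O(d³ + d² log(1/ε)) suffices for every horizon. If the input laws and costs have period L, which includes the i.i.d. case, a factor of O(√log(1/ε)) suffices in the long run, with a constant depending only on d and L. Conversely, two units with period two can require a factor of order √(log(1/ε)/log log(1/ε)). For all fixed d, L ≥ 2, the worst-case factor is therefore determined up to O(√log log(1/ε)).**

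***Index Terms*—Wind power, storage networks, storage sizing, online optimization, prophet inequality.**

## I. Introduction

Forecasts and energy storage are two remedies for the uncertainty of renewable generation. A forecast lets the operator prepare for a shortage, and a large store lets the operator ride through it unprepared. Investment planning requires an exchange rate between the two.

The experiments of Lu, Yi, Zhang, and Wu [1] suggest that this rate is modest. They control a wind farm's battery through a storage value function, without forecasts. In their Tables I–III, the online controller with 1000 kWh incurs costs of 9364, 16788, and 11109. The clairvoyant controller with 500 kWh incurs 9091, 17668, and 10700. On all three datasets, doubling the battery roughly replaces perfect foresight.

We ask whether a distribution-free law of this kind holds for distributed storage, which [1] names as a direction for future work. The difficulty is that correcting one unit disturbs the others, and different combinations of units may be controllable on very different time scales.

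### A. Related Works

Lyapunov methods control storage networks with an additive cost gap inversely proportional to capacity [2], so their guarantees call for capacity of order 1/ε. Kanoria et al. analyze grids with Gaussian fluctuations [3]. Chau et al. treat one unit under adversarial inputs, with ratios that depend on the price range [4]. Our bounds are multiplicative and do not depend on prices, distributions, or line limits.

Trading prophet inequalities [5] compare online and clairvoyant traders. For one good with unit trades and initial stock B, Aggarwal et al. obtain the ratio $1-O(\sqrt{\log B/B})$ at equal capacity [6]. Anunrojwong et al. characterize regret when capacity is proportional to the horizon [7]. Brustle et al. study resource augmentation by extra copies of a single-choice instance [8]. These results do not cover coupled units with general convex costs.

We borrow several ideas. Executing every benchmark action with exactly the same probability comes from contention resolution [6], [9]. Controlling a random state through convex test functions appears in online vector balancing [10], where Gaussian tails are also attainable [11]. There, either sign of each vector may be chosen. Here, the available freedom must be deduced from the existence of a bounded clairvoyant schedule. Our lower bound adapts the tangential adversary of vector balancing [12] to convex costs.

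### B. Our Contributions

All results assume convex costs and independent, finite-valued inputs with known laws.

- *Logarithmic Capacity for Any Network:* A factor $O(d^3+d^2\log(1/\varepsilon))$ suffices, even if laws and costs change arbitrarily over time.
- *Square-Root Law for Periodic Inputs:* For fixed dimension and period, a factor $O(\sqrt{\log(1/\varepsilon)})$ suffices in the long run.
- *Nearly Matching Lower Bound:* The exponent 1/2 cannot be improved when there are at least two units and the period is at least two.

Section II gives the model, Section III the method, and Section IV the guarantees. Section V concludes. Complete proofs are in the Appendix.

## II. System Models

Measure each of the $d$ units in multiples of its own capacity, and measure its state of charge from the half-full level. At time $t$ the operator observes an input $\xi_t$, such as generation, commitments, and prices. It then changes the state by a *move* $u_t\in\mathbb R^d$.

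The *saving* $g_t(\xi_t,u_t)$ is the least operating cost with move $0$ minus the least operating cost with move $u_t$. It is $-\infty$ for infeasible moves. With all capacities multiplied by $\kappa$, the problem is

$$\max\ \mathbb E\sum_{t=1}^T g_t(\xi_t,u_t)\quad\text{s.t.}\quad x_0=0,\quad x_t=x_{t-1}+u_t\in[-\kappa/2,\kappa/2]^d. \tag{1}$$

We always assume the following.

- **(A1)** The inputs are independent and finite-valued, with known laws.
- **(A2)** Each $g_t(\xi,\cdot):\mathbb R^d\to[-\infty,\infty)$ is concave and upper semicontinuous, and $g_t(\xi,0)=0$.

An instance is *$L$-periodic* if $g_t$ and the law of $\xi_t$ depend only on $t\bmod L$.

Let $\mathrm{ON}_T(\kappa)$ be the value of (1) when $u_t$ may depend only on $\xi_1,\dots,\xi_t$. Let $\mathrm{OPT}_T$ be its value for $\kappa=1$ when all inputs are known in advance.

*Remark:* The model contains the wind commitment problem of [1] with lossless storage. It contains the lossy problem once the ban on simultaneous charging and discharging is relaxed. It also allows power limits and DC power flow constraints. Only energy capacity is enlarged, so both controllers face the same power and line limits.

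## III. Control Without Forecasts: The Basics

### A. One-Shot Decisions

The optimal online controller is given by $V_T=0$ and

$$V_{t-1}(x)=\mathbb E\sup_u\{g_t(\xi_t,u)+V_t(x+u)\}, \tag{2}$$

where $x+u$ ranges over the capacity cube. Each $V_t$ is bounded and concave. We bound it from below by substituting into (2) a random state and a random move that imitates the clairvoyant.

### B. Plans

Let $(\xi,u)$ be a finite-valued input–move pair. The input carries a label $l$, uniform on $\{1,\dots,L\}$, which records its position in the period.

*Definition 1 (Plan):* A plan is a random state $S=(X,o_1,\dots,o_L)$, coupled with $(\xi,u)$, such that $S$ is independent of $\xi$ and $\sum_l o_l=0$. Its move is $v=\mathbb E[u\mid S,\xi]$. Its *drift* for a function $f$ is

$$\mathbb E f(X+o_l+v)-\mathbb Ef(X).$$

By concavity, $v$ saves at least as much as $u$ on average. The offsets $o_l$ cancel the predictable cycle within a period, and they vanish when $L=1$.

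*Definition 2 (Schedule):* A schedule is a finite-valued process $(\xi_t,u_t)_{t\in\mathbb Z}$ whose law is invariant under the shift by $L$, whose inputs are independent, and whose sums of consecutive moves have Euclidean norm at most one. Its *typical pair* is $(\xi_l,u_l)$ for a uniform label $l$.

The moves of a schedule may depend on future inputs. The following proposition is the core of the paper.

**Proposition 1 (Plans With Gaussian Tails):** There is $\sigma=\sigma(d,L)$ with the following property. For every schedule in $\mathbb R^d$ and every convex Lipschitz $f$, the typical pair has a plan with nonpositive drift, with $|o_l|\le\sigma$, and with

$$\mathbb E\big[e^{|X|^2/\sigma^2}\mid \xi,u\big]\le2. \tag{3}$$

The proof is by induction on $d$. Most of the probability stays near the origin, where the induction hypothesis handles all directions except the least controllable one. The remaining drift is paid for by a small mass at a remote point where a Gaussian barrier touches a smoothed version of $f$. Because this mass is small, it can be given the clairvoyant's rare, most favorable moves.

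## IV. Control Without Forecasts: Theoretical Guarantees

Let $0<\varepsilon\le1/2$, and assume (A1) and (A2).

**Theorem 1 (Independent Inputs):** There is an absolute constant $C$ such that, for every instance and horizon, $\kappa\ge C(d^3+d^2\ln(1/\varepsilon))$ implies

$$\mathrm{ON}_T(\kappa)\ge(1-\varepsilon)\,\mathrm{OPT}_T.$$

Periodicity improves the dependence on $\varepsilon$.

**Theorem 2 (Square-Root Law):** There is a constant $C_{d,L}$ such that, for every $L$-periodic instance, $\kappa\ge C_{d,L}\sqrt{\ln(1/\varepsilon)}$ implies

$$\liminf_{n\to\infty}\frac{\mathrm{ON}_{nL}(\kappa)}n\ \ge\ (1-\varepsilon)\limsup_{n\to\infty}\frac{\mathrm{OPT}_{nL}}n. \tag{4}$$

Thus, for large $\kappa$, the share of clairvoyant savings that is lost is at most $e^{-c\kappa^2}$, with $c=c(d,L)>0$. This rate is nearly optimal.

**Theorem 3 (Lower Bound):** For every integer $K\ge1$ there is an instance with $d=L=2$ and piecewise linear savings such that $\mathrm{OPT}_T/T\to q>0$ and

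$$\limsup_{T\to\infty}\frac{\mathrm{ON}_T(K)}T\le\Big(1-\tfrac18(4K)^{-256K^2}\Big)q.$$

Adding unused units, and slots that allow only $u=0$, extends the example to all $d,L\ge2$. Let $\kappa_{d,L}(\varepsilon)$ be the infimum of the factors that guarantee (4) for all instances. For $d,L\ge2$ and small $\varepsilon$, we obtain

$$c\sqrt{\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}}\ \le\ \kappa_{d,L}(\varepsilon)\ \le\ C_{d,L}\sqrt{\ln(1/\varepsilon)}.$$

*Remark:* We do not claim sharpness for $d=1$, for $L=1$, or in Theorem 1. The constant $C_{d,L}$ from our proof is very large. The guarantees concern the exact controller (2) and do not address its computational cost.

## V. Conclusion

In convex storage networks with independent inputs, logarithmically more capacity recovers all but a fraction $\varepsilon$ of the clairvoyant savings. For fixed period and dimension, both at least two, the worst-case long-run factor is $(\log(1/\varepsilon))^{1/2+o(1)}$. Natural next steps are to close the $\sqrt{\log\log(1/\varepsilon)}$ gap, to remove periodicity from Theorem 2, and to allow temporal correlation.

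## Appendix

### A. Two General Lemmas

The first lemma says that a bounded schedule can be noisy only if it also leaves freedom of choice.

**Lemma 1:** Suppose the inputs are independent and all sums of consecutive moves have norm at most one. Put $m_t=\mathbb E[u_t\mid\xi_t]$. For deterministic vectors with $|e_t|\le1$,

$$\sum_t\mathbb E\langle e_t,m_t-\mathbb Eu_t\rangle^2\le37\Big(1+\sum_t\mathbb E|\langle e_t,u_t-m_t\rangle|+2\sum_t|e_{t+1}-e_t|\Big).$$

*Proof:* The variables $\langle e_t,m_t-\mathbb Eu_t\rangle$ are independent, centered, bounded by 2, and of variance at most 1. Cut time into intervals of total variance $w\in[36,37]$, leaving a remainder of variance below 36.

The sum $W$ over such an interval $I$ has $\mathbb EW^4\le3w^2+4w\le4w^2$. Hölder's inequality gives $\mathbb E|W|\ge\sqrt w/2\ge3$.

Let $\tau_I$ be the variation of $e_t$ within $I$. Summation by parts gives $|\sum_I\langle e_t,u_t\rangle|\le1+\tau_I$, and the same bound holds for the expectation of this sum. Hence

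$$3\le2+2\tau_I+\sum_I\mathbb E|\langle e_t,u_t-m_t\rangle|.$$

Summing over the intervals proves the claim. ∎

The second lemma turns a tail bound into a hard capacity limit. Let $R\ge d+2$, and let $\mathbb B$ be the ball of radius $3R$. Fix a smooth symmetric density $\rho_0$ on the unit ball with $\rho_0,|\nabla\rho_0|\le(Cd)^d$.

For $f$ convex on a neighborhood of $\mathbb B$, let $\bar f$ be the maximum of the tangent planes of $f*\rho_0$ at points of norm at most $2R$. Then $\bar f$ is convex and Lipschitz on $\mathbb R^d$, and it equals $f*\rho_0$ at those points.

**Lemma 2:** Let $f,f'$ be two such functions. Consider a plan with $|v|\le1$, $|o_l|\le R-1$, and

$$\mathbb E[|X|;\,|X|>R]\le\varepsilon(C_0R)^{-2d}, \tag{5}$$

where $C_0$ is a large absolute constant. Then there are a state $(X',o')$, independent of $\xi$ and with $\sum_lo'_l=0$, and a randomized move $v'$ such that:

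1. Both $X'$ and $X'+o'_l+v'$ lie in $\mathbb B$.
2. The law of $(\xi,v')$ is the mixture of those of $(\xi,v)$ and $(\xi,0)$, with weights $1-\varepsilon$ and $\varepsilon$.
3. $\mathbb E[f'(X'+o'_l+v')-f(X')]\le(1-\varepsilon)\,\mathbb E[\bar f'(X+o_l+v)-\bar f(X)]+\varepsilon\operatorname{avg}_{\mathbb B}(f'-f)$.

*Proof:* Add a constant to $f'$ so that $\varphi=f'-f$ has average zero on $\mathbb B$. Write $\|\varphi\|=\operatorname{avg}_{\mathbb B}|\varphi|$.

Keep the states with $|X|\le R$, multiply their mass by $1-\varepsilon$, and add an independent $\rho_0$-distributed shift. They contribute equally to both sides of claim 3.

The remaining mass is at least $\varepsilon$. Make it a pool of idle states with zero offsets, whose density relative to the uniform law on $\mathbb B$ is

$$1-\tfrac12(1_{\varphi>0}-\operatorname{avg}1_{\varphi>0})\ge\tfrac12.$$

The pool contributes at most $-\varepsilon\|\varphi\|/4$.

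For $|X|>R$, let $x(X)$ be a tangent point attaining $\bar f'(X)$, and let $\gamma(X)$ be the slope there. Comparing the tangent planes of $f*\rho_0$ and $f'*\rho_0$ gives

$$\bar f'(X+o_l+v)-\bar f(X)\ge\langle\gamma(X),o_l+v\rangle-(CR)^{2d}|X|\,\|\varphi\|.$$

The offset term averages to zero. By (5), the pool's negative contribution covers the last term.

Finally, hand the moves of these far states, with weight $1-\varepsilon$, to the pool. Given $\xi$, assign the move $v$ of a far state to pool positions $x$ with density $\rho_0(x+v-x(X))$. By (5) and independence, the pool has enough density everywhere. Since $f'(x+v)-f'(x)\le\langle\nabla f'(x+v),v\rangle$, this move adds at most $\langle\gamma(X),v\rangle$ on average. ∎

### B. Proof of Theorem 1

Measure states in units of $\sqrt d$, so that the optimal clairvoyant moves satisfy Lemma 1. Put $\delta_t=u_t-m_t$ and $n_t=m_t-\mathbb Eu_t$.

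*A matrix inequality.* For positive semidefinite matrices $H_t$ with $H_T=0$, we claim

$$\sum_t\mathbb E\langle n_t,H_tn_t\rangle\le37d\sum_t\mathbb E|H_t\delta_t|+111d^2\sum_t\|H_t-H_{t-1}\|_F. \tag{6}$$

Let $P_t^s$ project onto the eigenspaces of $H_t$ with eigenvalues above $s>0$. Apply Lemma 1 to each column of $P_t^s$. Unless all these projections vanish, their total variation is at least one. Hence

$$\sum_t\mathbb E\langle n_t,P_t^sn_t\rangle\le37\sqrt d\sum_t\mathbb E|P_t^s\delta_t|+111d\sum_t\|P_t^s-P_{t-1}^s\|_F.$$

Now integrate over $s$. In an eigenbasis one sees that $\int|P_t^s\delta|\,ds\le\sqrt d\,|H_t\delta|$. For eigenvectors $e$ of $H_t$ and $e'$ of $H_{t-1}$,

$$\int|\langle e,(P^s_t-P^s_{t-1})e'\rangle|\,ds=|\langle e,(H_t-H_{t-1})e'\rangle|.$$

Summing over two eigenbases gives $\int\|P_t^s-P^s_{t-1}\|_F\,ds\le d\|H_t-H_{t-1}\|_F$. This proves (6).

*The plans.* Set $\sigma=400d^{5/4}$ and $R=C\sigma(d\ln(2d)+\ln(1/\varepsilon))$. Let the capacity cube contain the ball of radius $4R$. Put

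$$f_t=-V_t,\qquad \mu_t=\sum_{j\le t}\mathbb Eu_j,\qquad h_t=\bar f_t(\cdot+\mu_t).$$

Let $\pi$ be the density proportional to $\exp(-\sqrt{1+|x|^2/\sigma^2})$. The functions $\psi=-\sigma\nabla\pi/\pi$ and $\Psi=\sigma^2\nabla^2\pi/\pi$ have mean zero under $\pi$, with $|\psi|\le1$ and $\|\Psi\|_F\le2\sqrt d$. Define

$$H_t=\nabla^2(h_t*\pi)(0)=\sigma^{-1}\mathbb E_\pi[\nabla h_t\,\psi^\top]=\sigma^{-2}\mathbb E_\pi[h_t\Psi].$$

Let $k_t$ be the unit vector along $H_t\delta_t$. Let $D_t$ be $H_t-H_{t-1}$ scaled to Frobenius norm one. Either is taken to be zero when undefined. Give $(Y,\xi_t,u_t)$ the density

$$1-\tfrac14\langle k_t-\mathbb E[k_t\mid\xi_t],\psi(Y)\rangle-\frac{\langle D_t,\Psi(Y)\rangle}{4\sqrt d}\in[0,2]$$

relative to $\pi\otimes\mathrm{law}(\xi_t,u_t)$. The law of $(\xi_t,u_t)$ is preserved, and $Y$ is independent of $\xi_t$. So $X=Y+\mu_{t-1}$ is a plan with $L=1$. The density of $|Y|/\sigma$ is at most $2e$ times the Gamma$(d)$ density, so (5) holds.

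*The drift.* Expand $h_t(Y+u_t-\mathbb Eu_t)$ about $Y$. The linear term has mean $-\frac\sigma4\mathbb E|H_t\delta_t|$.

The remainder is nonnegative. Since $\ln\pi$ is $1/\sigma$-Lipschitz, $\nabla^2(h_t*\pi)(y)\preceq e^{|y|/\sigma}H_t$. The remainder therefore has mean at most $4\mathbb E|H_t\delta_t|+2\mathbb E\langle n_t,H_tn_t\rangle$. Also,

$$\mathbb E(h_t-h_{t-1})(Y)=\mathbb E_\pi(h_t-h_{t-1})-\frac{\sigma^2}{4\sqrt d}\|H_t-H_{t-1}\|_F.$$

Sum over $t$, using (6), $h_T=0$, and Jensen's inequality:

$$\sum_t\mathbb E[\bar f_t(X+v)-\bar f_{t-1}(X)]\le-\mathbb E_\pi h_0\le V_0(0).$$

Apply Lemma 2 at each $t$ and substitute its state and move into (2). By concavity of $g_t$,

$$(1-\varepsilon)\mathrm{OPT}_T\le\sum_t\mathbb E[f_t(X'+v')-f_{t-1}(X')]\le(1-\varepsilon)V_0(0)+\varepsilon\operatorname{avg}_{\mathbb B}V_0\le V_0(0).$$

The factor used is $8R\sqrt d=O(d^3+d^2\ln(1/\varepsilon))$. ∎

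### C. Two Lemmas for Proposition 1

Fix a smooth symmetric density $\rho$, supported in the ball of radius 3 and positive on the closed ball of radius 2. Let $\rho_R$ be its dilation by $R$. Let $Z\sim\rho_R$, and let $Z'$ be uniform on the ball of radius $R$.

The next lemma lets a fixed fraction of states change their move at no second-order cost.

**Lemma 3 (Switching):** There is $c_0=c_0(d)\in(0,1)$ with the following property. If $F$ is convex and $|y'|\le R$, we can replace $y$ by $y'$ on an event of probability $c_0$, depending on $Z$ and extra randomness, so that $\mathbb EF(y+Z)$ increases by at most $c_0\langle\mathbb E\nabla F(Z'),y'-y\rangle$.

*Proof:* Let $\rho'$ be the density of $Z'$. Switch with probability $c_0\rho'(y'+Z)/\rho_R(Z)$, which is at most one for small $c_0$. Given a switch, $y'+Z$ has density $\rho'$. Now use $F(y'+Z)-F(y+Z)\le\langle\nabla F(y'+Z),y'-y\rangle$. ∎

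For a schedule, let $\nu_\xi$ be the law of the typical move given $\xi$. Stationarity and boundedness give $\mathbb Eu=0$. For a linear functional $\alpha$ with norm $|\alpha|\ge1$, and for $A\ge2$, define

$$D=e^{18LA|\alpha|},\qquad a(\xi)=\min_{\nu'\le D\nu_\xi}\int\alpha\,d\nu',\qquad\lambda_l=\frac1A\ln\mathbb E[e^{Aa}\mid l], \tag{7}$$

where the minimum is over probability laws.

**Lemma 4:** We have $\sum_l\lambda_l\le0$. Moreover, every probability law $\nu'\le D\nu_\xi/2$ with mean $m'$ satisfies

$$\int|\alpha(u-m')|\,d\nu'\le2\big(\alpha(m')-a(\xi)\big). \tag{8}$$

*Proof:* For (8), reweight $\nu'$ by $1-1_E+\nu'(E)\le2$, where $E=\{\alpha(u)>\alpha(m')\}$. This lowers the mean of $\alpha$ by half of the left side.

For the first claim, tilt the input in slot $l$ by $w_l=e^{A(a-\lambda_l)}$. The log-likelihood ratio of one period is bounded in absolute value by $M=2LA|\alpha|$. Its tilted mean is

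$$J=A\sum_l(\mathbb E_{w_l}a-\lambda_l)\in[0,M].$$

If $J=0$, then $a=\lambda_l$, and the claim follows from $\mathbb Ea\le\mathbb E\alpha(u)=0$.

Otherwise let $k=\lceil2A|\alpha|/J\rceil$, so that $kJ\le2M$. Let $W_j$ be the log-likelihood ratio of the first $j$ periods. Let $\tau$ be the first $j$ with $W_j>6M$, capped at $k$. Put $d\mathbb Q=e^{W_\tau}d\mathbb P$, a density at most $e^{7M}$.

Wald's identity gives $\mathbb E_{\mathbb Q}W_\tau\le2M$, and $\mathbb E_{\mathbb Q}W_\tau^-\le1$. Hence $\mathbb Q(\tau<k)\le1/2$ and $\mathbb E_{\mathbb Q}\tau\ge k/2$.

Take the expected occupation measure under $\mathbb Q$ of the pairs in slot $l$ of periods $1,\dots,\tau$, divided by $\mathbb E_{\mathbb Q}\tau$. Its input marginal is the tilted law, because $\{j\le\tau\}$ is decided before period $j$. Its conditional move law is at most $2e^{7M}w_l^{-1}\nu_\xi\le D\nu_\xi$. The moves up to $\tau$ sum to a vector of norm at most one. Therefore

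$$\sum_l\mathbb E_{w_l}a\le|\alpha|/\mathbb E_{\mathbb Q}\tau\le J/A,$$

which is the claim. ∎

### D. Proof of Proposition 1

The case $d=0$ is trivial. Let $\sigma'\ge1$ be the constant for dimension $d-1$. Take $R$ to be a large absolute multiple of $\sigma'$, and set $A=40/c_0$. We will choose $\ell$ large and then $\eta$ small.

Below, $c$ and $C$ are positive constants that depend on $d,L,\sigma'$, but not on $\ell$, $\eta$, $f$, or the schedule. We specify a plan by giving a state and a law of $u$ for each state and input. Hidden variables are allowed, since averaging the move over them can only lower the drift.

**Step 1: A buffer in a hyperplane.** Consider a process as in Definition 2 whose moves $\tilde u$ lie in a hyperplane and have consecutive sums of norm at most 4. Let $\Phi$ be convex and Lipschitz. Apply the induction hypothesis, rescaled, to the doubled moves. It gives a state $(B,o')$ in the hyperplane, with $|o'_l|\le4\sigma'$ and conditional mean move $\tilde v$, such that

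$$\mathbb E\Phi(B+2o'_l+2\tilde v)\le\mathbb E\Phi(B).$$

By convexity, every random residual $r$ satisfies

$$\mathbb E\Phi(B+o'_l+\tilde v+r)-\mathbb E\Phi(B)\le\tfrac12\mathbb E[\Phi(B+2r)-\Phi(B)]. \tag{9}$$

The weight $\omega=\exp(|B|^2/(8\sigma')^2)$ has conditional mean at most 2 given the input and $\tilde u$. We sample any other variables of the slot from their law given that pair, so the bound survives conditioning on them. Call $B$ *central* if $\omega\le100$. This has conditional probability at least $0.98$.

**Step 2: Normalization.** Let $f_1=f*\rho_\ell$ and $f_2(x)=\mathbb Ef_1(x+Z')$. Affine functions have zero drift in every plan, so we may assume $f_2(0)=0$ and $\nabla f_2(0)=0$. Let $x^*$ maximize $f_2(x)e^{-\eta^2|x|^2}$, with maximum $N$.

We have $f\le f_2\le Ne^{\eta^2|x|^2}$. Since $f_2(0)=0$, we also have $f(x_0)\ge0$ for some $|x_0|\le1/\eta$. On any ball about $x_0$, convexity turns the upper bound on $f$ into the same bound on $|f|$. Using the radius $2(|x|+1/\eta)$, we obtain

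$$|\nabla f(x)|\le CN\eta\,e^{18\eta^2|x|^2},\qquad\|\nabla^2f_1(x)\|\le\frac{CN\eta}{\ell}e^{36\eta^2|x|^2}. \tag{10}$$

**Step 3: The base plan.** Put $m=\mathbb E[u\mid\xi]$ and $\bar m_l=\mathbb E[u\mid l]$. Let the unit vector $e$ minimize

$$s=\mathbb E|\langle e,u-m\rangle|\le2.$$

Apply Step 1 to the projection of the moves on $e^\perp$, with $\Phi=f_1*\rho_R$. Use the position $B+Z$ plus an independent $\rho_\ell$ shift, and the offsets $o'_l-\langle e,\bar m_l\rangle e$. The residual is

$$r=\langle e,v-m\rangle e+\langle e,m-\bar m_l\rangle e.$$

The first term has mean zero, and $\mathbb E\,\omega|\langle e,v-m\rangle|\le2s$. The second has mean zero and is independent of $B$. Its second moment is at most $37s$, by Lemma 1 over a long horizon.

The linear term in (9) thus reduces to $\mathbb E\langle\nabla\Phi(B)-\nabla\Phi(0),e\rangle\langle e,v-m\rangle$. Taylor's formula and (10) give

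$$\text{base drift}\le CN\eta s/\ell. \tag{11}$$

If $Ns=0$, this plan suffices. Assume from now on that $Ns>0$.

**Step 4: Coordinates at the remote point.** Put $z=\eta|x^*|$. At the maximum, $\nabla f_2(x^*)=2\eta^2x^*f_2(x^*)$. Convexity and $f_2(0)=0$ then give $2z^2\ge1$.

Take the first axis $e_1$ along $x^*$, and let $\Lambda$ stretch that axis by $2z$. The function $F(y)=f_2(x^*+\Lambda^{-1}y)/f_2(x^*)$ satisfies

$$1+\eta y_1\le F(y)\le\exp\big(\eta y_1+\eta^2|\Lambda^{-1}y|^2\big). \tag{12}$$

From now on let $\Phi=F*\rho_R$. The function $F-1-\eta y_1$ is convex and nonnegative, and it is at most $C\eta^2(1+|y|^4)e^{\eta|y|+\eta^2|y|^2}$. Hence, within bounded distance of any buffer state $B$,

$$|\nabla F-\eta e_1|+|\nabla\Phi-\eta e_1|+\|\nabla^2\Phi\|\le C\eta^2\omega. \tag{13}$$

Let $\theta=\mathbb E\nabla F(Z')=\eta e_1+O(\eta^2)$, and decompose

$$\Lambda u=\alpha(u)e_1+\Pi u,\qquad\alpha(u)=\langle\theta,\Lambda u\rangle/\theta_1.$$

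Then $\Pi u\in\theta^\perp$, $\|\Pi\|\le2$, $|(\Pi u)_1|\le C\eta|u|$, and $1\le|\alpha|\le4z$.

Use this $\alpha$ in (7), and let $v^*(\xi)$ be the mean of a minimizing law. Define

$$\bar\lambda=\tfrac1L\sum_l\lambda_l\le0,\qquad b=a-\lambda_l,\qquad b^\flat=\max(b,-1),\qquad\Gamma=-\bar\lambda-\mathbb Eb^\flat.$$

Call an input *quiet* if $|b|\le1$, and *loud* otherwise.

The function $(e^{Ab}-1)/A-b^\flat$ has mean $-\mathbb Eb^\flat\le\Gamma$. It is at least $1/2$ for $b<-1$, at least $b^2/3$ for $|b|\le1$, and at least $Ae^b/4$ for $b>1$. Therefore

$$|\bar\lambda|\le\Gamma,\quad\mathbb P(\text{loud})\le2\Gamma,\quad\mathbb E[b^2;\text{quiet}]\le3\Gamma,\quad\mathbb E[e^b;b>1]\le4\Gamma/A. \tag{14}$$

By (8) and $|b|\le2|\alpha|$, we have $s|\alpha|\le-2\mathbb Ea\le2(\Gamma+4|\alpha|\Gamma)$. Thus $s\le10\Gamma$.

**Step 5: Negative drift at the remote point.** We construct a state independent of $\xi$, together with move laws, whose drift for $F$ in the stretched coordinates is at most

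$$-c\eta s. \tag{15}$$

These move laws need not average to $\nu_\xi$. Step 6 corrects this.

If $\Gamma>1/(4L)$, use the position $0$, the offsets $(\bar\lambda-\lambda_l)e_1$, and the move $v^*$. By (12) and $\mathbb Ee^{Ab}=1$, the new value of $F$ has mean at most $e^{-\eta\Gamma+C\eta^2}\le1-c\eta$. This gives (15).

Assume therefore that $\Gamma\le1/(4L)$. Each slot is then loud with probability $q_l\le1/2$.

*(a) A quiet schedule.* Condition $k=\lceil A|\alpha|/\Gamma\rceil$ consecutive periods on all their inputs being quiet. Concatenate independent copies, with a uniformly random phase measured in periods. The inputs remain independent, and the conditional move laws satisfy

$$\nu'_\xi\le e^{4kL\Gamma}\nu_\xi\le D\nu_\xi/2.$$

Let $m'(\xi)$ be their means, and put $G=\alpha(m')-a\ge0$.

Let $\beta_l\ge-1$ be the mean of $\alpha(u)-\lambda_l$ in slot $l$ of this process. The moves in each window sum to a vector of norm at most one, so $\bar\lambda+\frac1L\sum_l\beta_l\le|\alpha|/k\le\Gamma/A$. By (14),

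$$\mathbb E[G;\text{quiet}]-\Gamma=\bar\lambda+\frac1L\sum_l(1-q_l)\beta_l+\mathbb E[b^\flat;\text{loud}]\le\frac\Gamma A+\mathbb E[b^\flat+1;\text{loud}]\le\frac{5\Gamma}A. \tag{16}$$

Obtain $u^\circ$ by subtracting each window's total from its last move. Apply Step 1 to $\Pi u^\circ$. Let $v$ and $v^\circ$ be the conditional means of $u$ and $u^\circ$ given the buffer state and the input. Then $\mathbb E\,\omega|v-v^\circ|\le2/k\le\Gamma$.

We use the position $B+Z$ and the offsets $o'_l+(\bar\lambda-\lambda_l)e_1$. When the actual input is loud, we evaluate $v^\circ$ at a freshly sampled quiet input of the same slot. With this convention (9) applies.

*(b) The move.* Call an input *regular* if it is quiet and $G\le1$. On other inputs use the move $y=v^*$.

On regular inputs, let $E=\{|\alpha(v-m')|>1\}$. Use $y=m'$ on $E$, and otherwise use

$$y=(1-\mathbb P(E\mid\xi))\,v+\mathbb E[v1_E\mid\xi].$$

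Each of these moves is the mean of a corresponding mixture of move laws, and $\mathbb E[y\mid\xi]=m'$. By (8), $\mathbb E[\omega|\alpha(v-m')|\mid\xi]\le4G$ and $\mathbb P(E\mid\xi)\le2G$. Hence, on regular inputs,

$$|\alpha(y-m')|\le3,\quad\mathbb E[\omega|\alpha(y-m')|\mid\xi]\le8G,\quad\mathbb E[\omega|y-v|\mid\xi]\le CG. \tag{17}$$

*(c) Its drift.* The residual in (9) is

$$r=(\alpha(y)-\lambda_l+\bar\lambda)e_1+\Pi(y-v^\circ).$$

Define $h=b+G+\bar\lambda+\alpha(y-m')$ on regular inputs, and $h=b^\flat+\bar\lambda$ otherwise. With $G_r=\mathbb E[G;\text{regular}]$, we have $\mathbb Eh=G_r-\Gamma$.

On nonregular inputs, $|\Lambda^{-1}r|\le C$ and $r_1\le h+C\eta$. So (12) gives

$$\Phi(B+2r)-\Phi(B)\le2\eta h+C\eta^2\omega e^{b^+}.$$

By (14) and (16), these errors contribute $O(\eta^2\Gamma)$.

On regular inputs, $r$ is bounded and $\Pi(y-v^\circ)\perp\theta$. So (13) gives

$$\Phi(B+2r)-\Phi(B)\le2\eta h+2h(\partial_1\Phi(B)-\eta)+C\eta^2\omega(h^2+|y-v^\circ|).$$

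The last term contributes $O(\eta^2\Gamma)$, by (14), (16), (17), and the bound on $v-v^\circ$.

For the middle term, split $h$ into $\alpha(y-m')$ and $b+G+\bar\lambda$. The first part is controlled by (13) and (17). The second is independent of $B$, and its integral over regular inputs is $\mathbb Eh-\mathbb E[h;\text{nonregular}]=O(\Gamma)$. Altogether, the drift is at most

$$\eta(G_r-\Gamma)+C\eta^2\Gamma.$$

*(d) Switching.* For regular inputs and central $B$, use Lemma 3 to switch from $y$ to $v^*$. Apart from $Z$, the new endpoint is $B+o'_l+\Pi v^*+(b+\bar\lambda)e_1$, which has norm at most $R$. By (17),

$$\mathbb E[\alpha(y)-a;\text{central}\mid\xi]\ge0.98G-0.08G\ge G/2.$$

Since $\theta_1\ge\eta/2$, switching lowers the drift by at least $c_0\eta G_r/4$. By (16) and $A=40/c_0$, the drift is now at most

$$\eta\big[(1-c_0/4)(1+c_0/8)-1\big]\Gamma+C\eta^2\Gamma\le-c\eta\Gamma.$$

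This proves (15).

Every move law used is dominated by the sum of the buffer's conditional law and $2D\nu_\xi$. Taking $\omega=1$ when there is no buffer, in both cases we have

$$\mathbb E[\omega;\,u\in\cdot\mid\xi]\le CD\,\nu_\xi. \tag{18}$$

**Step 6: Combination.** Map the remote state back to the original coordinates, and add the independent shifts that define $f_2$. Give it mass $p=p_0e^{-z^2}$, and give the base plan mass $1-p$.

Since $D\le e^{72LAz}$, we can choose $p_0>0$, independently of $\ell$, $\eta$, and $z$, so that $pDe^{z^2/2}$ is below any prescribed constant.

Let $\nu_\xi^{\rm rem}\le CD\nu_\xi$ be the average remote move law. To restore the law $\nu_\xi$, apply Lemma 3 to the central states of the base plan. On a switch, discard the sampled move $u$ with probability

$$\frac p{1-p}\cdot\frac{\nu_\xi^{\rm rem}(u)}{c_0\,\nu_\xi(u)\,\mathbb P(\text{central}\mid\xi,u)}\le1,$$

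and resample it from $\nu_\xi$. The base move law becomes $(\nu_\xi-p\nu_\xi^{\rm rem})/(1-p)$, so the mixture is a plan. This switch does not raise the drift, because $\mathbb E\nabla f_1(Z')=\nabla f_2(0)=0$.

Since $pf_2(x^*)=p_0N$, (11) and (15) bound the total drift by

$$N\eta s\,(C/\ell-cp_0).$$

This is nonpositive once $\ell$ is large.

Finally, take $\sigma=C/\eta$. Then $e^{|X|^2/\sigma^2}$ is at most $C\omega$ on the base part and at most $Ce^{z^2/2}\omega$ on the remote part. The last switch affects only central states. With (18), this bounds the left side of (3) by a constant. Enlarging $\sigma$ reduces that constant to 2, by Jensen's inequality. All offsets are bounded by $C$ in the original coordinates. ∎

### E. Proof of Theorem 2

Measure states in units of $L\sqrt d$. Take $R=C'_{d,L}\sqrt{\ln(1/\varepsilon)}$ so large that $R\ge\sigma+d+2$ and (3) implies (5). Let the capacity cube contain the ball of radius $4R$.

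Let $V$ be the optimal infinite-horizon value, discounted by $\beta<1$ once per period. It is bounded and concave, hence Lipschitz on the ball of radius $3R+1$.

Take the optimal clairvoyant trajectory over $n$ periods. Append one idle period containing a virtual move back to the center. Concatenate independent copies with a random phase, and divide the physical moves by $\sqrt d$. The result is a schedule.

Apply Proposition 1 to $\bar f$, where $f=-V$, and then Lemma 2 with $f'=f$. This gives

$$\mathbb EV(X'+o'_l+v')\ge\mathbb EV(X').$$

Starting from $X'$, play in each slot $l$ the move $v'_l$ prescribed for its input. It changes the state by $v'_l/L$, so all intermediate states are feasible. By concavity and $\sum_lo'_l=0$,

$$V\Big(X'+\frac1L\sum_lv'_l\Big)\ge\frac1L\sum_lV(X'+o'_l+v'_l).$$

Now omit the contribution of virtual moves from each conditional mean. This changes the final state by $O(1/n)$ in expectation. The resulting savings per period are at least $(1-\varepsilon)\mathrm{OPT}_{nL}/(n+1)$. Bellman's inequality and $n\to\infty$ give

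$$(1-\beta)\sup V\ge(1-\varepsilon)\limsup_n\mathrm{OPT}_{nL}/n.$$

Let $M_k$ be the supremum, over initial states, of the optimal savings in $k$ periods. This sequence is subadditive, so $M=\lim M_k/k$ exists. Also $\sup V\le(1-\beta)\sum_{k\ge1}\beta^{k-1}M_k$. Letting $\beta\to1$ yields

$$M\ge(1-\varepsilon)\limsup_n\mathrm{OPT}_{nL}/n.$$

Doubling the cube lets a controller that starts at the center reproduce any policy from any initial state. Hence $\kappa=16RL\sqrt d$ suffices. ∎

### F. Proof of Theorem 3

Put $\Delta=1/(8K)$ and $q=\Delta/4$. The input $\phi_t$ is uniform on the $4K$ points

$$\{1+j\Delta:\ 0\le j<8K,\ j\equiv t\pmod2\}.$$

The saving is

$$g(\phi,u)=\min\{q,\,-u_1-\phi u_2\}.$$

Thus a shortage $q$ occurs in every slot, and the second unit exchanges energy at the varying rate $\phi$.

*The clairvoyant.* Consecutive inputs differ by at least $\Delta$. For $t<T$, set

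$$y_t=\frac q{\phi_{t+1}-\phi_t},\qquad x_t=(-\phi_ty_t,\,y_t),$$

and set $x_T=0$. These states lie in $[-1/2,1/2]^2$. Every slot after the first delivers exactly $q$. Since $g\le q$, we get $\mathrm{OPT}_T/T\to q$.

*The online controller.* On $[-K/2,K/2]^2$ define

$$U(x)=\min_{\phi\in\mathbb R}\{x_1+\phi x_2+K(\phi-\tfrac32)^2\}=x_1+\tfrac32x_2-\frac{x_2^2}{4K}.$$

Its oscillation is at most $3K$, and the minimizer lies in $[5/4,7/4]$. In every slot, some admissible input $\phi$ is within $\Delta$ of the current minimizer. Using that input in the definition of $U(x+u)$ gives

$$-u_1-\phi u_2\le U(x)-U(x+u)+K\Delta^2,\qquad K\Delta^2=q/2.$$

Given any history, this input occurs with probability $1/(4K)$. It therefore occurs throughout a block of $n=256K^2$ slots with probability $(4K)^{-n}$. On that event,

$$\sum_t(q-g)\ge nq/2-3K=K.$$

Since $q-g\ge0$ always, the expected loss per slot in each block is at least $K(4K)^{-n}/n=q(4K)^{-n}/8$. ∎

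## References

[1] C. Lu, H. Yi, J. Zhang, and C. Wu, "Self-improving online storage control for stable wind power commitment," *IEEE Trans. Smart Grid*, 2024, doi: 10.1109/TSG.2024.3350895.

[2] J. Qin, Y. Chow, J. Yang, and R. Rajagopal, "Distributed online modified greedy algorithm for networked storage operation under uncertainty," *IEEE Trans. Smart Grid*, vol. 7, no. 2, pp. 1106–1118, 2016.

[3] Y. Kanoria, A. Montanari, D. Tse, and B. Zhang, "Distributed storage for intermittent energy sources: Control design and performance limits," arXiv:1110.4441.

[4] C.-K. Chau, G. Zhang, and M. Chen, "Cost minimizing online algorithms for energy storage management with worst-case guarantee," *IEEE Trans. Smart Grid*, vol. 7, no. 6, pp. 2691–2702, 2016.

[5] J. Correa, A. Cristi, P. Dütting, M. Hajiaghayi, J. Olkowski, and K. Schewior, "Trading prophets," in *Proc. ACM EC*, 2023.

[6] G. Aggarwal, A. Gupta, Y. Wang, and M. Zhao, "Nearly tight bounds for asymmetric trading prophets via two-sided OCRS," arXiv:2612.47460.

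[7] J. Anunrojwong, A. Kumar, and R. Kumar, "Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage," arXiv:2610.07285.

[8] J. Brustle, J. Correa, P. Dütting, T. Ezra, M. Feldman, and V. Verdugo, "The competition complexity of prophet inequalities," arXiv:2402.11084.

[9] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM J. Comput.*, vol. 43, no. 2, pp. 930–972, 2014.

[10] R. Alweiss, Y. P. Liu, and M. Sawhney, "Discrepancy minimization via a self-balancing walk," in *Proc. ACM STOC*, 2021.

[11] J. Kulkarni, V. Reis, and T. Rothvoss, "Optimal online discrepancy minimization," in *Proc. ACM STOC*, 2024.

[12] N. Bansal, H. Jiang, S. Singla, and M. Sinha, "Online vector balancing and geometric discrepancy," in *Proc. ACM STOC*, 2020.
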